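\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D_{m,\Delta}}
\newcommand{\cG}{\mathcal G_{m,m'}}

\title{The Capacity of Multi-Head Attention with Learned Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Relational Graph Recognition (Adler, 2025), the key--query channel of an attention layer must encode a directed graph on $m$ tokens. With fixed embeddings of dimension $d$, the total key dimension $D_K$ grows roughly as the number of edges divided by $d$. We find the corresponding law for learned embeddings, in the max-over-heads model. For graphs of maximum degree $\Delta$, with $d,\Delta=m^{o(1)}$, the required total key dimension is
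\[
D_K=m^{\phi+o(1)},\qquad
\phi=\min\Big\{1,\ \max\Big\{0,\ \frac{\Delta}{\lfloor d/2\rfloor}-1\Big\}\Big\}.
\]
Thus doubling $d$ from $\Delta$ to $2\Delta$ lowers the budget from $m^{1-o(1)}$ to $m^{o(1)}$, and in fact to $\Theta(\Delta)$. Heads of width at most two attain the bound for every graph. For almost every graph, $m^{\phi-o(1)}$ \emph{heads} are necessary, whatever their width, precision or margin. The usual count of sign patterns gives no polynomial bound anywhere in this transition. We prove a counting theorem for sparse sign patterns of bilinear forms that halves its exponent.
\end{abstract}

\section{Introduction}

An attention layer can keep a relation between two tokens in its query and key matrices, or in the embeddings of the tokens. Adler~\cite{adler} measured the first resource. With a fixed embedding table of dimension $d$, he showed that $m'$ relations need a total key dimension of about $m'/d$, up to logarithmic factors, under assumptions on precision or margin and on the degrees. He also suggested that learning the embeddings cannot improve much on this.

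The suggestion is sound for the worst graph with $m'$ edges, since the edges may crowd onto a few tokens. It fails for the permutation and regular graphs at the center of that paper. For example, give token $v$ a random signature $\mathbf w_v$ of $O(\log m)$ signs and embed it as $(\mathbf w_v,\mathbf w_{\pi(v)})$. One head of width $O(\log m)$ then recognizes the permutation $\pi$. So large learned embeddings make the heads cheap, while very small ones cannot. We determine the whole trade-off between these extremes.

\paragraph{Problem formulation.}
In \emph{Relational Graph Recognition} (RGR), a layer is built for a directed graph $G=(V,E)$ with $V=[m]$. It is shown a set of vertices, the context, and must report the edges among them. Our graphs have no loops. We write $\cD$ for those with all in-degrees and out-degrees at most $\Delta$, and $\cG$ for those with $m'$ edges. The embeddings, like the weights, may depend on $G$.

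\paragraph{Capacity question.}
Let $D_K^\star(G,d)$ be the least total key dimension of a layer that recognizes $G$ with embeddings in $\R^d$ (Section~\ref{sec:model}). Let $h^\star(G,d)\le D_K^\star(G,d)$ be the least number of heads, with no limit on their width. How do these depend on $d$? Throughout,
\[
\kappa=\lfloor d/2\rfloor,\qquad \phi(\alpha)=\min\{1,\max\{0,\alpha-1\}\}.
\]
Asymptotics refer to $m\to\infty$, and ``almost every'' means all but an $o(1)$ fraction.

\paragraph{Summary of results.}
The two quantities have the same exponent.

\begin{theorem}[Capacity with learned embeddings]\label{thm:main}
Let $d\ge2$ and $\Delta\ge1$ be integers, both $m^{o(1)}$. Then
\begin{align*}
D_K^\star(G,d)&\le m^{\phi(\Delta/\kappa)+o(1)}&&\text{for every }G\in\cD,\\
h^\star(G,d)&\ge m^{\phi(\Delta/\kappa)-o(1)}&&\text{for almost every }G\in\cD.
\end{align*}
If $d\ge2\Delta$, then $D_K^\star(G,d)=\Theta(\Delta)$ for almost every $G\in\cD$.
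\end{theorem}

For $\Delta=6$, for instance, the budget is as follows. Passing from an even dimension to the next odd one never changes the exponent.
\begin{center}
\begin{tabular}{@{}lcccc@{}}
\toprule
$d$ & $2,\dots,7$ & $8,9$ & $10,11$ & $\ge12$\\
\midrule
$D_K^\star$ & $m^{1+o(1)}$ & $m^{1/2+o(1)}$ & $m^{1/5+o(1)}$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Constructions.}
We embed each token as a point on each of $\kappa$ circles. A head tests whether two angles differ by a given amount. When $\Delta\le2\kappa$, a single set of heads serves all graphs, and only the embeddings change (Section~\ref{sec:upper}).

\paragraph{A reason for many heads.}
A layer with $m^\beta$ heads, $0<\beta<1$, can store asymptotically $(1+\beta)/2$ edges per embedding coordinate, and no more. Wider heads do not raise this rate (Section~\ref{sec:heads}).

\paragraph{Lower bound.}
Warren's theorem bounds the number of recognizable graphs by about $(mh)^{dm}$. We show that only about $(mh)^{\lfloor d/2\rfloor m}$ of them can be sparse (Section~\ref{sec:lower}). At $d=\Delta$ this is the difference between no polynomial lower bound and $m^{1-o(1)}$ heads. The same argument doubles the counting lower bound on the sign rank of sparse matrices.

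\section{Related Work}

The closest work is \cite{adler}, whose task and max-over-heads model we use. Its lower bounds count the query and key parameters only. Its argument for multiple heads concerns interference within one family of constructions. Sharp thresholds for linear associative memories~\cite{barnfield,giorlandino} likewise treat embeddings that are random and fixed. Ravfogel et al.~\cite{ravfogel} study facts stored in learned embeddings, and prove a trade-off between the bits in the weights and the bits per embedding. We allow arbitrary real numbers, so the resource is dimension. Recent lower bounds on head counts~\cite{hsu,rajaraman} concern functions of a whole input sequence, such as parity.

For one head, our question is a form of sign rank. Counting low-rank sign patterns with real algebraic geometry goes back to Alon, Frankl and R\"odl~\cite{afr}; see also \cite{amy}. For matrices with $\Delta$ positive entries per row and column, that count gives a lower bound of about $\Delta/2$, and $2\Delta+1$ is an upper bound~\cite{afr,amy}. Our proof borrows from computational geometry the idea of sampling halfspaces and triangulating their intersection~\cite{clarkson,cs,shallow}. There the halfspaces are given. Here they are unknown, and are defined by the same vectors that we are trying to describe. We deal with this by replacing the vectors with simplices, one block at a time.

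Our construction draws on universal graphs. Alon and Capalbo~\cite{ac} label vertices by words so that neighbors are close in several coordinates. Alon et al.~\cite{density} obtain such labels at fractional densities by covering a graph with unicyclic pieces, and we use this idea. Alon, Benjamini, Zakharov and Zhukovskii~\cite{abzz} label bounded-degree graphs by group elements so that the edges have few distinct sums. These works place no condition on non-edges. An attention layer must reject every non-edge, and the exponents are different.

\section{Modeling the Self-Attention Mechanism}\label{sec:model}

A layer consists of embeddings $\mathbf x_v\in\R^d$, a threshold $\tau$, and $h\ge1$ heads with matrices $W_Q^{(j)},W_K^{(j)}\in\R^{d\times d_k}$. Our $d$ is the $d_{\rm model}$ of \cite{adler}. The scores and the total key dimension are
\[
S^{(j)}_{uv}=\big\langle \mathbf x_uW_Q^{(j)},\,\mathbf x_vW_K^{(j)}\big\rangle,
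\qquad D_K=h\,d_k .
\]

\paragraph{Max-over-heads rule.}
The layer \emph{recognizes} $G$ if, for all $u,v\in V$,
\[
(u,v)\in E\iff \max_j S^{(j)}_{uv}>\tau .
\]
Scores do not depend on the context, so this is the same as being correct on every context.

\section{Explicit Constructions for RGR}\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $m,d\ge2$ and $\varepsilon>0$. Every $G\in\cD$ is recognized with unit-norm embeddings in $\R^d$, heads of width at most two, and
\[
D_K\le
\begin{cases}
C\Delta & \text{if }\Delta\le\kappa,\\
C_\varepsilon\,\Delta\,(m\kappa)^{\Delta/\kappa-1+\varepsilon}&\text{if }\kappa<\Delta\le2\kappa,\\
m\Delta&\text{if }\Delta>2\kappa .
\end{cases}
\]
Here $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$. In the first two cases the heads and the threshold do not depend on $G$.
\end{theorem}

This gives the upper bounds in Theorem~\ref{thm:main}. The third case is immediate. Put $\mathbf x_v=(\cos\frac vm,\sin\frac vm,0,\dots,0)$ and give each edge $(u_0,v_0)$ a head of width one with score $\langle\mathbf x_u,\mathbf x_{u_0}\rangle\langle\mathbf x_v,\mathbf x_{v_0}\rangle$. This score is $1$ on that edge and at most $\cos\frac1m$ elsewhere.

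\paragraph{The split graph.}
By K\H{o}nig's edge-coloring theorem, $E$ is a disjoint union of classes $E_1,\dots,E_\Delta$, in each of which no two edges share a source or share a target. Assign to each class $c$ two indices $a(c),b(c)\in[\kappa]$. The \emph{split graph} $H$ has node set $V\times[\kappa]$. For each $(u,v)\in E_c$ it has the arc
\[
(u,a(c))\to(v,b(c)),
\]
which we also say has class $c$. Node $(v,a)$ will supply the angle of token $v$ on circle $a$. The next lemma shows that it suffices to label $H$ with a bounded number of false positives per node.

\begin{lemma}[From labels to heads]\label{lem:labels}
Let $\Sigma=-\Sigma\subseteq[-\Lambda,\Lambda]$ be a set of integers. Suppose $\lambda:V(H)\to\{0,\dots,\Lambda\}$ satisfies:
\begin{enumerate}
\item[(i)] $\lambda(z')-\lambda(z)\in\Sigma$ for every arc $z\to z'$;
\item[(ii)] for each node $z$, at most $B$ nodes $z'\ne z$ have $\lambda(z')-\lambda(z)\in\Sigma$.
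\end{enumerate}
Then $G$ is recognized with unit-norm embeddings and at most $C_B\Delta|\Sigma|$ heads of width two, where $C_B$ depends only on $B$. The heads and threshold depend only on $d,\Sigma,\Lambda,B$ and the maps $a,b$.
\end{lemma}

\begin{proof}
Let $H^+$ join distinct nodes whose labels differ by an element of $\Sigma$. It has maximum degree at most $B$. Color it greedily with $B^2+1$ colors so that nodes at distance one or two differ. The \emph{type} of a node consists of its color and the set of colors of its out-neighbors in $H$. Number the possible types $1,\dots,Q$, where $Q$ depends only on $B$, and let $\mu(z)$ be the type of $z$. Call a pair of types $(\mu,\mu')$ \emph{compatible} if $\mu\ne\mu'$ and the color of $\mu'$ is in the color set of $\mu$. Put
\[
\theta(z)=2^{Q+1}\lambda(z)+2^{\mu(z)},\qquad
\Psi=\{2^{Q+1}s+2^{\mu'}-2^{\mu}:\ s\in\Sigma,\ (\mu,\mu')\text{ compatible}\}.
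\]
We claim that
\begin{equation}\label{eq:exact}
\theta(z')-\theta(z)\in\Psi\iff z\to z'\text{ is an arc of }H .
\end{equation}
An arc satisfies the left side by (i) and the definition of types. For the converse, an integer has at most one expression $2^{Q+1}s+\rho$ with integers $s$ and $|\rho|<2^Q$. Also, a nonzero number $2^{\mu'}-2^\mu$ determines $(\mu,\mu')$. So the left side implies that $z,z'$ have compatible types and are adjacent in $H^+$. Some out-neighbor of $z$ therefore has the color of $z'$. The neighbors of $z$ in $H^+$ have distinct colors, so that out-neighbor is $z'$.

Let $M=2^{Q+2}(\Lambda+1)$ and $\omega=2\pi/M$. Let the $a$-th pair of coordinates of $\mathbf x_v$ be
\[
\kappa^{-1/2}\big(\cos\omega\theta(v,a),\ \sin\omega\theta(v,a)\big),
\]
with a final zero if $d$ is odd. Use one head for each $c\in[\Delta]$ and $\psi\in\Psi$. Its key is pair $b(c)$. Its query is pair $a(c)$, rotated by $\omega\psi$ and multiplied by $\kappa$. Its score is
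\[
\cos\big(\omega\,[\theta(v,b(c))-\theta(u,a(c))-\psi]\big).
\]
The integer in square brackets has absolute value less than $M$. So the score is $1$ if that integer is zero, and at most $\cos\omega$ otherwise. Take $\tau=(1+\cos\omega)/2$. By \eqref{eq:exact}, some head exceeds $\tau$ on $(u,v)$ exactly when $(u,v)\in E$.
\end{proof}

\paragraph{Construction I: one circle per class ($\Delta\le\kappa$).}
Take $a(c)=b(c)=c$. Then $H$ is a disjoint union of paths and cycles. List its components one after another, each path in order and each cycle $z_1\cdots z_l$ as $z_1,z_l,z_2,z_{l-1},\dots$. Let $\lambda(z)$ be the position of $z$. Lemma~\ref{lem:labels} applies with $\Sigma=\{\pm1,\pm2\}$, $B=4$ and $\Lambda=m\kappa$. This proves the first case of Theorem~\ref{thm:upper}.

\paragraph{Construction II: shared circles ($\kappa<\Delta\le2\kappa$).}
Each circle must now carry $\alpha=\Delta/\kappa$ classes, which need not be an integer. We spread the classes evenly by the wrap-around rule from scheduling~\cite{mcnaughton}. Cut $[0,\Delta)$ in two ways:
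\[
I_c=[c-1,c)\quad(c\in[\Delta]),\qquad J_a=[(a-1)\alpha,a\alpha)\quad(a\in[\kappa]).
\]
Each $I_c$ meets one or two of the intervals $J_a$. Let $a(c)$ index the first and $b(c)$ the last. The resulting split graph can be broken into small parts while keeping each arc nearly a $1/\alpha$ fraction of the time.

\begin{lemma}[Partitions of the split graph]\label{lem:partitions}
Let $L\ge8$ be an integer, $n=L^2$ and $T=\lceil n/\alpha-2L\rceil$. There are $n$ partitions of $V(H)$ into parts of size at most $2\cdot6^L$, such that the ends of each arc share a part in at least $T$ of them.
\end{lemma}

\begin{algorithm}[ht]
\caption{Labels for shared circles}\label{alg:labels}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the $n$ partitions of Lemma~\ref{lem:partitions}.
\STATE \textbf{Parameters:} $B=2n6^L$ and $q=\lceil(6\cdot2^nBm\kappa)^{1/T}\rceil$.
\STATE \textbf{Symbols:} give each part of each partition an independent uniform symbol in $\{0,\dots,q-1\}$. Let $w_i(z)$ be the symbol of the part containing $z$ in partition $i$.
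\STATE \textbf{Labels:} $\lambda(z)=\sum_{i=1}^n w_i(z)(2q)^{i-1}$.
\STATE \textbf{Differences:} $\Sigma$ is the set of sums $\sum_{i=1}^n\delta_i(2q)^{i-1}$ with integers $|\delta_i|<q$, at least $T$ of which are zero.
\end{algorithmic}
\end{algorithm}

The ends of an arc agree in at least $T$ symbols, and $q$ is just large enough that unrelated nodes rarely do. The other $n-T$ symbols account for about $(m\kappa)^{\alpha-1}$ differences. Appendix~\ref{app:details} proves Lemma~\ref{lem:partitions} and completes the second case of Theorem~\ref{thm:upper}.

\section{The power of multiple heads}\label{sec:heads}

Theorem~\ref{thm:main} can be read as a statement about how much embedding dimension the heads save.

\begin{corollary}\label{cor:heads}
Fix $0<\beta<1$, and let $\Delta\to\infty$ with $\Delta=m^{o(1)}$. The least $d$ at which every graph in $\cD$ can be recognized with at most $m^\beta$ heads is
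\[
d=(1+o(1))\,\frac{2\Delta}{1+\beta}.
\]
This holds both for heads of width two and for heads of unlimited width.
\end{corollary}

\begin{proof}
Fix a small $\varepsilon>0$. If $d\sim(1+\varepsilon)2\Delta/(1+\beta)$, then $\phi(\Delta/\kappa)$ tends to a limit below $\beta$. If $d\sim(1-\varepsilon)2\Delta/(1+\beta)$, it tends to a limit above $\beta$. Apply Theorems~\ref{thm:upper} and~\ref{thm:main}, and note that embeddings can be padded with zeros.
\end{proof}

\paragraph{Consequence.}
At this dimension the $md$ embedding coordinates hold $m\Delta$ edges, or about $(1+\beta)/2$ edges each. The heads in the construction carry no information about the graph. They help by letting each edge be expressed in many ways. If $d\le(2-\delta)\Delta$ for a fixed $\delta\in(0,1]$, almost every graph needs at least $m^{\delta/2-o(1)}$ heads. A single head then fails at every budget, however its weights and embeddings are chosen.

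\section{Lower Bounds on Relational Graph Recognition}\label{sec:lower}

We use two published results.
\begin{itemize}
\item \textbf{Sign patterns} (\cite{warren}; this form is \cite[Theorem 6.2.1]{lectures}). For $s\ge\nu\ge2$, a list of $s$ polynomials of degree at most $D$ in $\nu$ real variables takes at most $(50Ds/\nu)^\nu$ sign vectors in $\{-,0,+\}^s$.
\item \textbf{Upper Bound Theorem} \cite{mcmullen,stanley}. For $g\ge2$, a triangulated $(g-1)$-sphere with at most $N$ vertices has at most $2N^{\lfloor g/2\rfloor}$ maximal simplices.
\end{itemize}
We also need the size of $\cD$. Any $\Delta$ permutations of $V$ define a graph in $\cD$, after loops and repeated edges are dropped. Given that graph, each value of each permutation has at most $\Delta+1$ possibilities. So for $\Delta=m^{o(1)}$,
\begin{equation}\label{eq:family}
|\cD|\ge (m!)^\Delta/(\Delta+1)^{m\Delta}=m^{(1-o(1))\Delta m}.
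\end{equation}

\paragraph{Warm-up: counting all sign patterns.}
The $m^2h$ numbers $S^{(j)}_{uv}-\tau$ are cubic polynomials in the embeddings, the products $W_Q^{(j)}W_K^{(j)\top}$, and $\tau$. There are $md+hd^2+1$ variables. If $hd=o(m)$, at most $(mh)^{(1+o(1))dm}$ graphs are therefore recognizable. Comparison with \eqref{eq:family} gives only the exponent $\phi(\Delta/d)$, which is zero for $d\ge\Delta$.

\paragraph{Counting sparse sign patterns.}
It is convenient to work in homogeneous coordinates.

\begin{definition}
An \emph{$(r,h)$-representation} of $G$ consists of nonzero column vectors $z_v\in\R^r$ and matrices $A_1,\dots,A_h\in\R^{r\times r}$ such that, for $u\ne v$, we have $(u,v)\in E$ if and only if $z_u^\top A_jz_v>0$ for some $j$.
\end{definition}

A layer with at most $h$ heads gives a $(d+1,h)$-representation. Take $z_v=(\mathbf x_v,1)^\top$ and $A_j=\operatorname{diag}(W_Q^{(j)}W_K^{(j)\top},-\tau)$, repeating a head if necessary. The definition also covers query and key biases, and a separate threshold for each head.

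\begin{theorem}[Sparse sign patterns]\label{thm:count}
Let the integer $r\ge3$ and the real number $\Delta\ge1$ be $m^{o(1)}$, and let $hr^3=o(m)$. Put $\kappa=\lfloor(r-1)/2\rfloor$. The number of graphs on $[m]$ with at most $m\Delta$ edges that have an $(r,h)$-representation is at most
\[
(mh)^{\kappa m}\;m^{o((r+\Delta)m)} .
\]
\end{theorem}

In a sparse graph, most vertices have no edge to or from a small random sample. Their vectors lie in one convex cone defined by the sample, and about $(mh)^\kappa$ simplicial cones cover it. We will record which of these contains a vector and then discard the vector. The following lemma supplies the cover.

Consider a list of vectors in $\R^r$. A \emph{candidate} of the list is named by an ordered tuple $(a_1,\dots,a_{r-1})$ of its entries. It is the vector $y$ with
\[
\langle y,a\rangle=\det(a_1,\dots,a_{r-1},a)\qquad\text{for all }a\in\R^r .
\]
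Since $r\ge3$, the negative of a candidate is a candidate. The \emph{order type} of the list gives the sign of the determinant of every ordered $r$-tuple of entries.

\begin{lemma}[Covering a cone]\label{lem:cells}
Take a list of at most $N$ vectors, consisting of some vectors called normals followed by the $r$ standard basis vectors. Let
\[
P=\{y:\langle y,a\rangle\le0\text{ for every normal }a\}.
\]
There is a family of at most $(2r)^rN^\kappa$ \emph{cells}, each a set of at most $r$ candidates lying in $P$, such that every nonzero point of $P$ is a nonnegative combination of the members of some cell. The names of the candidates in each cell depend only on the order type.
\end{lemma}

\begin{proof}
Fix a closed orthant $O$ with $P\cap O\ne\{0\}$. Then $P\cap O$ is the cone over the polytope $\Pi=P\cap O\cap\{\|y\|_1=1\}$. This polytope has dimension $g\le r-1$ and at most $N$ facets. Its vertices are its points at which $r-1$ linearly independent inequalities defining $P\cap O$ are tight. Up to positive scaling, these are exactly the nonzero candidates in $P\cap O$.

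The order type gives the sign of $\langle y,a\rangle$ for every candidate $y$ and every entry $a$, including the basis vectors. It therefore tells us which candidates give vertices of $\Pi$, and which inequalities are tight at each. This determines the faces of $\Pi$ as sets of vertices.

For each nonempty face $F$, let $y(F)$ be the lexicographically first candidate that gives a vertex of $F$. A \emph{flag} is a chain of faces $F_0\subset\dots\subset F_g=\Pi$ with $\dim F_i=i$. Each flag gives the cell $\{y(F_0),\dots,y(F_g)\}$. If $g\ge1$, every point of $\Pi$ lies on a segment from the vertex given by $y(\Pi)$ to a point of some facet. By induction on dimension, the cones of these cells cover $\Pi$.

We claim that there are at most $2\,g!\,N^{\lfloor g/2\rfloor}$ flags. This is clear for $g\le1$. For $g\ge2$, pass to the dual polytope, which has the same number of flags and at most $N$ vertices. Triangulate its boundary without new vertices. For a flag $(F_i)$ of the dual, successively choose simplices $\sigma_0\subset\dots\subset\sigma_{g-1}$ of the triangulation with $\sigma_i\subseteq F_i$ and $\dim\sigma_i=i$. These determine the flag, since $F_i$ is the smallest face containing $\sigma_i$. Each maximal simplex contains $g!$ such chains, so the Upper Bound Theorem proves the claim.

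Summing over orthants gives at most $2^{r+1}(r-1)!\,N^\kappa\le(2r)^rN^\kappa$ cells.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Fix an integer $t\ge2$, independent of $m$, and set
\[
N=3hrm,\qquad \eta=\frac1{t^3r^2},\qquad
K_i=\Delta\Big(1+\frac{4r^2\ln N}{\eta}\Big)^i\quad(0\le i\le t).
\]
Note that $K_t/\Delta=m^{o(1)}$. Take a graph $G$ with at most $m\Delta$ edges, together with a representation. We construct a record that determines $G$, and then count records.

\medskip\noindent\textbf{Step 1: Blocks, corners and conflicts.}
Partition $V$ into blocks $V_1,\dots,V_t$ so that at most $m\Delta/t$ edges lie inside blocks. A uniformly random assignment achieves this in expectation.

Each vertex $v$ holds a set of at most $r$ vectors, its \emph{corners}, of which $z_v$ is a nonnegative combination. Initially its only corner is $z_v$. Vectors $y,y'$ \emph{conflict} if $y^\top A_jy'>0$ or $y'^\top A_jy>0$ for some $j$. A vector conflicts with a vertex if it conflicts with one of that vertex's corners.

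We run $t$ rounds, and round $i$ changes corners only in $V_i$. Let $\Gamma_i$ be the undirected graph joining two vertices in different blocks if they have conflicting corners after round $i$. By bilinearity, every edge of $G$ between different blocks joins two vertices adjacent in $\Gamma_i$. We will maintain
\begin{equation}\label{eq:sparse}
|E(\Gamma_i)|\le K_im .
\end{equation}
This holds for $i=0$, because every edge of $\Gamma_0$ comes from an edge of $G$.

\medskip\noindent\textbf{Step 2: The sample for round $i$.}
The \emph{normals} of a vertex $w\notin V_i$ are the vectors $A_jy'$ and $A_j^\top y'$, over all $j$ and all current corners $y'$ of $w$. A vector conflicts with $w$ exactly when it has positive inner product with one of them. The normals of all $w\notin V_i$, with the standard basis, form a list of at most $2hrm+r\le N$ vectors. This \emph{full list} has at most $N^{r-1}$ candidates.

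Put each vertex outside $V_i$ into a set $R_i$ independently with probability $p=\eta/(4K_{i-1})$. Let $X_i$ be the set of vertices of $V_i$ with a $\Gamma_{i-1}$-neighbor in $R_i$, and let $J=(r\ln N)/p$. We can fix $R_i$ so that:
\begin{enumerate}
\item[(a)] $|R_i|\le\eta m$;
\item[(b)] $|X_i|\le\eta m$;
\item[(c)] every candidate of the full list that conflicts with more than $J$ vertices outside $V_i$ conflicts with a vertex of $R_i$.
\end{enumerate}
Indeed, $\mathbb E|R_i|\le pm\le\eta m/4$, and \eqref{eq:sparse} for $i-1$ gives $\mathbb E|X_i|\le pK_{i-1}m=\eta m/4$. By Markov's inequality, (a) and (b) each fail with probability at most $1/4$. Condition (c) fails with probability at most $N^{r-1}e^{-pJ}=1/N<1/2$.

\medskip\noindent\textbf{Step 3: Replacing vectors by cells.}
Apply Lemma~\ref{lem:cells} to the normals of the vertices in $R_i$. Call the cone $P_i$ and the order type $\mathcal O_i$. Each $v\in V_i\setminus X_i$ still has the single corner $z_v$, which conflicts with no vertex of $R_i$. Hence $z_v\in P_i$. Choose a cell whose cone contains $z_v$, and make its members the corners of $v$. Vertices of $X_i$ keep their corners.

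Each new corner is a candidate of the full list and lies in $P_i$. By (c), it conflicts with at most $J$ vertices outside $V_i$. So the round adds at most $mrJ$ edges to $\Gamma_{i-1}$. Since $K_{i-1}+rJ=K_i$, this proves \eqref{eq:sparse}.

\medskip\noindent\textbf{Step 4: The record.}
Record the following, in this order:
\begin{enumerate}
\item the blocks and all the sets $R_i$ and $X_i$;
\item for $i=1,\dots,t$, the order type $\mathcal O_i$, and then the cell of each $v\in V_i\setminus X_i$;
\item the signs of $y^\top A_jy'$, for all $j$ and all final corners $y,y'$;
\item the edges of $G$ between blocks, and the edges inside blocks.
\end{enumerate}
Cells are recorded by their position in the family of Lemma~\ref{lem:cells}, so the record contains no real numbers.

\medskip\noindent\textbf{Step 5: Few real variables remain.}
Fix item 1 and let $U=\bigcup_i(R_i\cup X_i)$. Treat as variables the entries of the matrices $A_j$ and of the vectors $z_v$ with $v\in U$. Their number is
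\[
\nu=r|U|+hr^2\le 2t\eta rm+hr^2 .
\]
We claim that, once item 2 is fixed through round $i$, the corners after that round of every vertex in $U\cup V_1\cup\dots\cup V_i$ are vectors of \emph{known} polynomials in these variables, of degree at most $(2r)^i$.

This holds for $i=0$. Suppose it holds for $i-1$. Since $R_i\subseteq U$, the normals used in Step 3 are known polynomials of degree at most $(2r)^{i-1}+1$. Their determinants and candidates have degree at most $(2r)^i$. So $\mathcal O_i$ is a sign vector of at most $N^r$ known polynomials. By Lemma~\ref{lem:cells}, $\mathcal O_i$ and the position of a cell determine the names of its candidates, and hence their polynomials. The other vertices of $V_i$ lie in $X_i\subseteq U$. This proves the claim.

After round $t$ the claim covers all vertices. Item 3 is then a sign vector of at most $m^2r^2h\le N^r$ known polynomials of degree at most $(2r)^{t+1}$. For large $m$ we have $2\le\nu\le N^r$, $N\le m^2$ and $50(2r)^{t+1}\le m$. Given the earlier part of the record, each of the $t+1$ sign vectors therefore has at most
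\[
\big(50(2r)^{t+1}N^r\big)^\nu\le m^{3r\nu}
\]
possible values.

\medskip\noindent\textbf{Step 6: Counting records.}
We multiply the numbers of choices, each counted given the earlier ones.
\begin{itemize}
\item Item 1 has at most $(t2^{t+1})^m=m^{o(m)}$ values.
\item The sign vectors contribute at most $m^{6tr\nu}$, and $6tr\nu\le12m/t+6thr^3=12m/t+o(m)$.
\item The cells contribute at most $((2r)^rN^\kappa)^m=(mh)^{\kappa m}m^{o(rm)}$.
\item Item 3 determines $\Gamma_t$. The edges between blocks are at most $m\Delta$ out of at most $2K_tm$ known ordered pairs. They contribute at most $(2eK_t/\Delta)^{m\Delta}=m^{o(\Delta m)}$.
\item The edges inside blocks contribute at most $m^{2\Delta m/t}$.
\end{itemize}
The number of graphs is thus at most
\[
(mh)^{\kappa m}\,m^{(12+2\Delta)m/t+o((r+\Delta)m)} .
\]
Since $t$ was arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
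Fix $\varepsilon\in(0,1)$ and write $\phi=\phi(\Delta/\kappa)$. We show that $h^\star(G,d)>m^{\phi-\varepsilon}$ for almost every $G$. This is trivial when $\phi<\varepsilon$, so assume $\phi\ge\varepsilon$. Then $\kappa(1+\phi)\le\Delta$ and $r=d+1\le4\Delta$. For $h=\lfloor m^{\phi-\varepsilon}\rfloor$ we have $hr^3=o(m)$ and
\[
(mh)^\kappa\le m^{\kappa(1+\phi-\varepsilon)}\le m^{(1-\varepsilon/2)\Delta}.
\]
By Theorem~\ref{thm:count}, at most $m^{(1-\varepsilon/2+o(1))\Delta m}$ graphs in $\cD$ can be recognized with at most $h$ heads. By \eqref{eq:family}, this is an $o(1)$ fraction.

Finally, suppose a layer of any embedding dimension has $D_K\le D:=\lfloor(1-\varepsilon)\Delta\rfloor$. Replace each embedding by the concatenation of its queries and keys, padded with zeros. This gives a $(2D+1,D)$-representation. By Theorem~\ref{thm:count}, at most $(mD)^{Dm}m^{o(\Delta m)}$ graphs in $\cD$ have one, which is again an $o(1)$ fraction. So $D_K^\star(G,d)\ge(1-o(1))\Delta$ for almost every $G$.
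\end{proof}

\paragraph{Bounds for specific regimes.}
The last proof used only the size of the family and the bound on the number of edges. It therefore extends to the family studied in \cite{adler}.

\begin{corollary}[Graphs with $m'$ edges]\label{cor:edges}
Let $m\le m'\le m^{1+o(1)}$, $d=m^{o(1)}$ and $d/\log m\to\infty$. For almost every $G\in\cG$, both $h^\star(G,d)$ and $D_K^\star(G,d)$ equal
\[
m^{\phi(2m'/(md))+o(1)} .
\]
For the worst $G\in\cG$, both equal $m^{1+o(1)}$.
\end{corollary}

\begin{proof}
Put $\Delta=m'/m$. Then $|\cG|=\binom{m(m-1)}{m'}\ge((m-1)/\Delta)^{\Delta m}$, so the preceding proof gives the lower bound with exponent $\phi(\Delta/\kappa)$. In a uniform member of $\cG$, each degree is hypergeometric with mean $\Delta$. By the Chernoff bound, with probability $1-o(1)$ all degrees are at most
\[
\Delta+O(\sqrt{\Delta\log m}+\log m)=\Delta+o(\Delta+d).
\]
Now apply Theorem~\ref{thm:upper}. The exponents agree up to $o(1)$, because $\kappa\sim d/2$ and $\phi$ is Lipschitz and constant beyond $2$.

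For the worst case, one head per edge suffices. Conversely, place all the edges on $m_0=\min\{m,\lfloor m'/d\rfloor\}=m^{1-o(1)}$ vertices. Since $m'/m_0\ge d\ge2\kappa$, almost every such graph needs $m_0^{1-o(1)}$ heads.
\end{proof}

The \emph{sign rank} of a $\pm1$ matrix is the least rank of a real matrix with those signs.

\begin{corollary}[Sign rank]
Fix an integer $\Delta\ge3$. As $n\to\infty$, almost every $n\times n$ sign matrix with at most $\Delta$ positive entries in each row and column has sign rank at least $2\lceil\Delta/2\rceil+1$.
\end{corollary}

\begin{proof}
Let $r=2\lceil\Delta/2\rceil$, so that $\kappa=\lfloor(r-1)/2\rfloor$ satisfies $2\kappa<\Delta$. A matrix of sign rank at most $r$ is given by inner products of nonzero row and column vectors in $\R^r$. Regard its positive entries as edges from rows to columns. The proof of Theorem~\ref{thm:count} uses the representation only on pairs in different blocks. Run it with $m=2n$, $h=1$ and $A_1=I$, taking the rows as $V_1$, the columns as $V_2$, and the other blocks empty. It bounds the number of these matrices by $n^{(2\kappa+o(1))n}$. As in \eqref{eq:family}, the whole family has at least $n^{(\Delta-o(1))n}$ members.
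\end{proof}

\section{Limitations}

We determine the exponent of $m$, and our $m^{o(1)}$ factors are too large to predict budgets at practical sizes. The matching bounds require $d,\Delta=m^{o(1)}$. They concern the max-over-heads model, and we do not prove them for the sum-of-softmaxes variant in \cite{adler}. In this range the constructions have inverse-polynomial margin, so $O(\log m)$ bits per number suffice. The trade-off at constant margin or constant precision is a separate question. Finally, ``learned'' here means chosen freely for the graph. We make no claim that gradient descent finds these embeddings.

\begin{thebibliography}{99}\small
\bibitem{adler} M. Adler. A capacity-based rationale for multi-head attention. arXiv:2509.22840, 2025.
\bibitem{abzz} N. Alon, I. Benjamini, G. Zakharov and M. Zhukovskii. Sums along the edges of bounded degree graphs. arXiv:2507.01138, 2025.
\bibitem{ac} N. Alon and M. Capalbo. Sparse universal graphs for bounded-degree graphs. \emph{Random Structures \& Algorithms} 31, 2007.
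\bibitem{density} N. Alon, N. Dodson, C. Jackson, R. McCarty, R. Nenadov and L. Southern. Universality for graphs with bounded density. arXiv:2311.05500, 2023.
\bibitem{afr} N. Alon, P. Frankl and V. R\"odl. Geometrical realization of set systems and probabilistic communication complexity. \emph{FOCS}, 1985.
\bibitem{amy} N. Alon, S. Moran and A. Yehudayoff. Sign rank versus VC dimension. \emph{COLT}, 2016. arXiv:1503.07648.
\bibitem{as} N. Alon and J. Spencer. \emph{The Probabilistic Method}, 4th edition. Wiley, 2016.
\bibitem{barnfield} N. Barnfield, J. Kim, E. Nichani, J. D. Lee and Y. M. Lu. Sharp capacity thresholds in linear associative memory: from top-1 retrieval to tail-average learning. arXiv:2605.05189, 2026.
\bibitem{clarkson} K. L. Clarkson. A randomized algorithm for closest-point queries. \emph{SIAM Journal on Computing} 17, 1988.
\bibitem{cs} K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete \& Computational Geometry} 4, 1989.
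\bibitem{giorlandino} A. Giorlandino, S. Goldt and A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795, 2026.
\bibitem{hsu} D. Hsu and M. Xu. Attention-based representations for multi-task computation. arXiv:2608.04243, 2026.
\bibitem{shallow} J. Matou\v sek. Reporting points in halfspaces. \emph{Computational Geometry} 2, 1992.
\bibitem{lectures} J. Matou\v sek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{mcmullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{mcnaughton} R. McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science} 6, 1959.
\bibitem{rajaraman} R. Rajaraman, R. Sundaram and A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
\bibitem{ravfogel} S. Ravfogel, G. Yehudai, J. Bruna and A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426, 2026.
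\bibitem{stanley} R. P. Stanley. The upper bound conjecture and Cohen--Macaulay rings. \emph{Studies in Applied Mathematics} 54, 1975.
\bibitem{warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS} 133, 1968.
\end{thebibliography}

\appendix
\section{Further Details on Construction II}\label{app:details}

Throughout, $1<\alpha=\Delta/\kappa\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:partitions}]
Each $J_a$ meets at most three intervals $I_c$, and a node meets at most two arcs of any class. So every node of $H$ meets at most six arcs.

\medskip\noindent\textbf{Step 1: Each node selects an arc.}
Fix $s\in\{0,\alpha/L,\dots,(L-1)\alpha/L\}$. For a node $(v,a)$, let $c$ be the class with $(a-1)\alpha+s\in I_c$. Then $a\in\{a(c),b(c)\}$. If $a=a(c)$, the node selects its outgoing arc of class $c$. Otherwise it selects its incoming arc of class $c$. If that arc does not exist, it selects nothing. Let $H_s$ be the set of selected arcs.

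Suppose $I_c$ contains a point congruent to $s$ modulo $\alpha$. If that point lies in $J_{a(c)}$, every arc of class $c$ is selected by its source. Otherwise the point lies in $J_{b(c)}$, and every such arc is selected by its target. Now $I_c$ contains at least $L/\alpha-1$ multiples of $\alpha/L$, and they are distinct modulo $\alpha$. So each arc lies in at least $L/\alpha-1$ of the $L$ sets $H_s$.

\medskip\noindent\textbf{Step 2: Cutting into small parts.}
Fix $s$. Each node points to the other end of the arc it selected. On each cycle of pointers, delete one pointer and call its arc \emph{spare}. The remaining pointers form a forest, with each tree directed toward its root. Each tree has at most one spare arc, and both ends of that arc lie in the tree.

For $i\in\{0,\dots,L-1\}$, cut the pointers of the non-root nodes whose depth is congruent to $i$ modulo $L$. Each piece has height at most $L-1$, and hence at most $6^L$ nodes. Then restore the spare arcs, which merges at most two pieces in each tree. This gives a partition into parts of size at most $2\cdot6^L$. The ends of an arc of $H_s$ are separated for at most one value of $i$.

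The pairs $(s,i)$ give $n=L^2$ partitions. The ends of each arc share a part in at least $(L/\alpha-1)(L-1)\ge n/\alpha-2L$ of them, and hence in at least $T$.
\end{proof}

\begin{proof}[Proof of the second case of Theorem~\ref{thm:upper}]
Take $L=\max\{8,\lceil16/\varepsilon\rceil\}$. Since $\alpha\le2$, we have $T\ge(n/\alpha)(1-4/L)$, and so
\begin{equation}\label{eq:ratio}
n/T\le\alpha(1+8/L)\le\alpha+\varepsilon .
\end{equation}
Run Algorithm~\ref{alg:labels}. Call two distinct nodes \emph{close} if they share a part in some partition. Each node is close to at most $B=2n6^L$ others. For each pair of distinct nodes that are not close, consider the bad event that their symbols agree in at least $T$ positions. It has probability at most $2^nq^{-T}$.

A bad event depends on $2n$ symbols, and each symbol is involved in at most $2\cdot6^Lm\kappa$ bad events. So each bad event shares a symbol with at most $2Bm\kappa$ bad events, counting itself. We use the local lemma~\cite[Corollary 5.1.2]{as}: if each event has probability at most $p$ and is mutually independent of all but $D$ of the others, and $ep(D+1)\le1$, then with positive probability none occurs. Our choice of $q$ gives
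\[
e\cdot2^nq^{-T}\cdot2Bm\kappa\le1 .
\]
Fix symbols for which no bad event occurs.

An integer has at most one expansion in base $2q$ with $n$ digits of absolute value less than $q$. Hence $\lambda(z')-\lambda(z)\in\Sigma$ exactly when the symbols of $z$ and $z'$ agree in at least $T$ positions. This holds for every arc, by Lemma~\ref{lem:partitions}. For distinct nodes it holds only if they are close. So Lemma~\ref{lem:labels} applies with this $B$ and with $\Lambda=(2q)^n$. None of $\Sigma,\Lambda,B,a,b$ depends on $G$.

Finally, $n$ and $B$ depend only on $\varepsilon$. By \eqref{eq:ratio},
\[
|\Sigma|\le2^n(2q)^{n-T}\le C'_\varepsilon(m\kappa)^{n/T-1}\le C'_\varepsilon(m\kappa)^{\alpha-1+\varepsilon}.
\]
Therefore $D_K\le2C_B\Delta|\Sigma|\le C_\varepsilon\Delta(m\kappa)^{\Delta/\kappa-1+\varepsilon}$.
\end{proof}

\end{document}
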